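# A short proof that Max-Cut optimally clusters two Gaussians with unknown covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the clustering of two symmetric Gaussians whose common covariance matrix is arbitrary and unknown. Davis, Díaz and Wang showed that a Max-Cut program attains the Bayes error exponent and the exact recovery threshold when the sample size $n$ and the dimension $d$ satisfy $n\gg d\log n$. We give a short, self-contained proof of their theorem. Rotational symmetry reduces the comparison of the true labels with any one competitor to the moment generating functions of normal and chi-square variables, and a union bound finishes the argument. The resulting inequality is non-asymptotic. It also weakens the sample size condition to $n\gg d$ and gives an exponential error bound when $d$ is a fixed fraction of $n$.

## 1 Introduction

Gaussian mixtures are a standard setting for studying how well unlabeled data can be clustered. This paper concerns two components with an *unknown* common covariance. We observe $x_1,\dots,x_n\in\mathbb R^d$, where the pairs $(x_i,y_i^\star)$ are independent and

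$$
y_i^\star\sim\mathrm{Unif}\{\pm1\},\qquad x_i\mid y_i^\star\sim N(y_i^\star\mu^\star,\Sigma^\star). \tag{1.1}
$$

Neither $\mu^\star\in\mathbb R^d$ nor $\Sigma^\star\succ0$ is given. The signal strength and the error of an estimate $\widehat y\in\{\pm1\}^n$ are measured by

$$
\mathrm{SNR}=\mu^{\star\top}\Sigma^{\star-1}\mu^\star,\qquad 
\mathcal R(\widehat y,y^\star)=\frac1n\min_{\eta=\pm1}\big|\{i:\ \eta\widehat y_i\ne y_i^\star\}\big| .
$$

The Bayes classifier, which knows both parameters, errs with probability $e^{-\mathrm{SNR}/[2+o(1)]}$ as $\mathrm{SNR}\to\infty$.

Write $X=(x_1,\dots,x_n)^\top$, and let $H$ be the orthogonal projection of $\mathbb R^n$ onto the column space of $X$. Davis, Díaz and Wang [3] identified the maximum likelihood estimates of the labels as the solutions of the Max-Cut program

$$
\max_{y\in\{\pm1\}^n}y^\top Hy . \tag{1.2}
$$

Their main theorem says that these solutions match the Bayes classifier in the exponent.

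**Theorem 1.1** (Davis, Díaz and Wang [3, Section 2.3]). *Under Model (1.1), let $\widehat y$ be any solution of (1.2). Suppose that $n\to\infty$, $\mathrm{SNR}\to\infty$ and $n/(d\log n)\to\infty$.*

1. *If $\mathrm{SNR}\le C\log n$ for a constant $C>0$, then $\mathbb E\,\mathcal R(\widehat y,y^\star)\le e^{-\mathrm{SNR}/[2+o(1)]}$.*
2. *If $\mathrm{SNR}\ge(2+\varepsilon)\log n$ for a constant $\varepsilon>0$, then $\mathbb P[\mathcal R(\widehat y,y^\star)=0]\to1$.*

The only earlier proof we know of is the original one [3, Appendices C and D]. It splits the gap between the objective values of $y^\star$ and $y$ into a noise term and a quadratic term. The noise term requires an $\ell_p$ analysis with $p=\mathrm{SNR}$ for part 1 and an $\ell_\infty$ analysis for part 2. The quadratic term requires $H$ to contract the vectors $y-y^\star$ uniformly. A global contraction is obtained from Gordon's escape-through-a-mesh theorem, Gaussian width estimates based on order statistics, and covariance concentration. This localizes $\widehat y$, after which a stronger local contraction is proved. It is natural to ask:

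> *Can the sharp error rate be proved by comparing the truth with one competitor at a time?*

We show that it can.

- (**A pairwise bound**) The law of $H$ is unchanged by rotations that fix $y^\star$. We may therefore replace a fixed competitor by a random one at the same distance from $y^\star$. This yields a closed-form bound on the probability that the competitor does at least as well as $y^\star$ (Lemma 2.2).
- (**One inequality for both regimes**) Summing over competitors gives a finite-sample bound on the expected error (Theorem 2.3). Both parts of Theorem 1.1 follow from it, assuming only $n/d\to\infty$ in place of $n/(d\log n)\to\infty$.

Table 1 compares the two proofs.

| | Proof in [3] | This paper |
|---|---|---|
| Main tools | Gordon's theorem, Gaussian widths, covariance concentration, $\ell_p$ estimates | Scalar moment generating functions, union bound |
| Localization of $\widehat y$ | Needed | Not needed |
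| Parts 1 and 2 | Separate analyses | One inequality |
| Sample size for the Bayes exponent | $n\gg d\log n$ | $n\gg d$ |

*Table 1: Two proofs of Theorem 1.1.*

### Additional related work

Combining a pairwise Chernoff bound with a union bound at each Hamming distance is a classical way to analyze exhaustive search. Examples include Wainwright [6] for sparse regression and Zhang and Zhou [9] for block models; see also the first moment arguments for spherical mixtures in [1]. Our contribution is the pairwise bound for (1.2).

The canonical form and the formula for the residual in Appendix A.1 come from [3], where rotations fixing $y^\star$ also appear in an auxiliary $\ell_p$ estimate. The comparison of spherical and Gaussian measures in Appendix A.2 is a standard device of convex geometry; see Klartag and Vershynin [4, Lemma 2.1]. We prove each of these facts where it is needed.

Other estimators for anisotropic mixtures are studied, under different assumptions, in [2, 5]. Lattice methods for the noiseless case appear in [8].

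### Outline

Section 2 states the pairwise and finite-sample bounds and deduces Theorem 1.1. Section 3 discusses the scope of the argument. Appendices A and B contain the remaining proofs in full.

### Notation

We write $\|\cdot\|$ for the Euclidean norm and $\mathrm{Range}(X)$ for the column space of $X$. The relation $a_n\gg b_n$ means $a_n/b_n\to\infty$. Throughout,

$$
s=\mathrm{SNR},\qquad m=n-d .
$$

For $Z\sim N(0,\sigma^2)$ and a chi-square variable $\chi^2_\ell$ with $\ell$ degrees of freedom, recall that

$$
\mathbb E e^{\theta Z}=e^{\theta^2\sigma^2/2}\quad(\theta\in\mathbb R),\qquad 
\mathbb E e^{\theta\chi^2_\ell/2}=(1-\theta)^{-\ell/2}\quad(\theta<1). \tag{1.3}
$$

## 2 The Max-Cut program: one competitor at a time

This section rewrites (1.2) in terms of residuals, treats a single competitor, and then gives the recovery guarantee. From now on we condition on the labels. Thus $y^\star\in\{\pm1\}^n$ is deterministic and

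$$
X=y^\star\mu^{\star\top}+G\,\Sigma^{\star1/2}, \tag{2.1}
$$

where $G\in\mathbb R^{n\times d}$ has i.i.d. $N(0,1)$ entries. None of our bounds depends on $y^\star$, so the error bounds also hold under Model (1.1).

### 2.1 From Max-Cut to residuals

Set

$$
Q=I-H,\qquad r=Qy^\star .
$$

Since $y^\top Hy=n-\|Qy\|^2$ on $\{\pm1\}^n$, a competitor $y$ does at least as well as $y^\star$ exactly when $\|Qy\|\le\|r\|$. We need only two facts about the distribution of $Q$, both proved in Appendix A.1.

**Lemma 2.1** (Symmetry and small residual). *Suppose that $s>0$ and $n\ge d$.*

1. *If $O\in\mathbb R^{n\times n}$ is orthogonal and $Oy^\star=y^\star$, then $OQO^\top$ has the same law as $Q$.*
2. *For $0\le u<1$, we have $\mathbb E\exp(us\|r\|^2/2)\le(1-u)^{-(m+1)/2}$.*

### 2.2 A pairwise bound

The next lemma is the core of the argument. Its proof is in Appendix A.2.

**Lemma 2.2** (One competitor). *Suppose that $s>0$ and $m\ge2$. Fix $y\in\{\pm1\}^n$ that differs from $y^\star$ in exactly $\alpha n$ coordinates, where $0<\alpha\le1/2$. If $t>0$ satisfies*

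$$
u:=\frac1s\Big(t+\frac{t^2}{4\alpha}\Big)<1,
$$

*then, for an absolute constant $C_0$,*

$$
\mathbb P\big(y^\top Hy\ge y^{\star\top}Hy^\star\big)\le C_0\,(1+t)^{-(m-1)/2}\,(1-u)^{-(m+1)/2}. \tag{2.2}
$$

### 2.3 Optimal error: a finite-sample bound

**Theorem 2.3** (Expected clustering error). *For each $\delta\in(0,1)$ there is a constant $C_\delta$, depending only on $\delta$, with the following property. If $1\le d\le(1-\delta)n$, then any solution $\widehat y$ of (1.2) satisfies*

$$
\mathbb E\,\mathcal R(\widehat y,y^\star)\le C_\delta\left[\exp\Big(-\frac{n-d-3}{n}\cdot\frac{\mathrm{SNR}}2\Big)+e^{-\sqrt n}\right]. \tag{2.3}
$$

The proof, given in Appendix B, sums (2.2) over the $\binom nk$ competitors with $k=\alpha n$ mistakes. For small $\alpha$ we take $t=2\alpha s$. Then $u\approx\alpha s$, and (2.2) is roughly $e^{-m\alpha s/2}$. Each mistake therefore costs a factor $e^{-ms/(2n)}$, which accounts for the first term of (2.3). For all other $\alpha$, we take $t$ to be a large multiple of $\sqrt\alpha$. The bound then outweighs $\binom nk$ and leaves the second term.

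**Proof of Theorem 1.1.** Since $d/n\to0$, Theorem 2.3 applies with $\delta=1/2$ for large $n$ and gives

$$
\mathbb E\,\mathcal R(\widehat y,y^\star)\le C_{1/2}\big(e^{-(1-o(1))s/2}+e^{-\sqrt n}\big).
$$

In part 1, $s\le C\log n$ implies $e^{-\sqrt n}\le e^{-s/2}$ for large $n$. As $s\to\infty$, the constant factor is absorbed into the exponent, and the bound becomes $e^{-s/[2+o(1)]}$.

In part 2, $n\mathcal R(\widehat y,y^\star)$ is a nonnegative integer, so

$$
\mathbb P[\mathcal R(\widehat y,y^\star)\ne0]\le n\,\mathbb E\,\mathcal R(\widehat y,y^\star)\le C_{1/2}\big(n^{-\varepsilon/2+o(1)}+ne^{-\sqrt n}\big)\to0 .\qquad\square
$$

This deduction used the sample size condition only through $d/n\to0$. More generally, for fixed $\delta$ and $d\le(1-\delta)n$, the last step gives exact recovery with probability tending to one whenever

$$
\frac{n-d-3}{n}\,\mathrm{SNR}-2\log n\to\infty .
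$$

## 3 Discussions

The optimality of the Max-Cut program follows from two properties of $\mathrm{Range}(X)$: it passes close to $y^\star$, and its law is symmetric about $y^\star$. The second property relies on Gaussian noise. We have not addressed the results of [3] on efficient algorithms, computational hardness or multi-class mixtures. The constant $C_\delta$ in our proof is very large, because the parameters were chosen to keep the calculation short.

When $d/n$ tends to a positive constant, the exponent in (2.3) falls short of the Bayes exponent by the factor $1-d/n$. The same factor is the asymptotic cost of estimating the covariance in supervised linear discriminant analysis [7, Theorem 2.2]. We do not prove a matching lower bound in that regime, and it would be interesting to know whether any clustering procedure can avoid this loss.

## Appendix A. Proofs of the lemmas in Section 2

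### A.1 Proof of Lemma 2.1

If $Oy^\star=y^\star$, then $OX=y^\star\mu^{\star\top}+(OG)\Sigma^{\star1/2}$ has the same law as $X$. Replacing $X$ by $OX$ replaces $Q$ by $OQO^\top$. This proves part 1.

For part 2, let $V\in\mathbb R^{d\times d}$ be orthogonal with first column $\Sigma^{\star-1/2}\mu^\star/\sqrt s$. Then $X$ has the same range as

$$
X\Sigma^{\star-1/2}V=(\sqrt s\,y^\star+g_1,\ g_2,\dots,g_d),
$$

where the columns $g_1,\dots,g_d$ of $GV$ are i.i.d. $N(0,I_n)$. Since $Q$ annihilates the first column, $\sqrt s\,r=-Qg_1$. Hence

$$
s\|r\|^2=\mathrm{dist}^2\big(g_1,\mathrm{Range}(X)\big)\le\mathrm{dist}^2\big(g_1,\mathrm{span}\{g_2,\dots,g_d\}\big).
$$

The right-hand side has the law of $\chi^2_{m+1}$, and (1.3) completes the proof. $\square$

### A.2 Proof of Lemma 2.2

**Step 1: A convex set.** Let $\mathcal S=\{w\in\mathbb R^n:\ w\perp y^\star,\ \|w\|^2=n\}$. Since $\langle y,y^\star\rangle=(1-2\alpha)n$, we can write

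$$
y=ay^\star+bw,\qquad a=1-2\alpha,\quad b=2\sqrt{\alpha(1-\alpha)},\quad w\in\mathcal S .
$$

Put $\kappa=2a/b$, and note that $\kappa^2=(1-2\alpha)^2/[\alpha(1-\alpha)]\le1/\alpha$. Using $a^2+b^2=1$ and $Qr=r$, we get

$$
\|Qy\|^2-\|r\|^2=b^2\big(\|Qw\|^2+\kappa\langle r,w\rangle-\|r\|^2\big).
$$

The event in (2.2) is therefore $\{w\in\mathcal K\}$, where

$$
\mathcal K=\{v\in\mathbb R^n:\ \|Qv\|^2+\kappa\langle r,v\rangle\le\|r\|^2\}.
$$

The random set $\mathcal K$ is determined by $X$, is convex, and contains the origin.

**Step 2: A Gaussian competitor.** Let $O$ be orthogonal with $Oy^\star=y^\star$. Replacing $Q$ by $OQO^\top$ replaces $r$ by $Or$ and $\mathcal K$ by $O\mathcal K$. Such matrices act transitively on $\mathcal S$. By part 1 of Lemma 2.1, $\mathbb P(w\in\mathcal K)$ is thus the same for every $w\in\mathcal S$.

Draw $g\sim N(0,I-y^\star y^{\star\top}/n)$ independently of $X$, and let $\bar g=\sqrt n\,g/\|g\|\in\mathcal S$. Then $\mathbb P(\bar g\in\mathcal K)=\mathbb P(w\in\mathcal K)$, and $\|g\|^2\sim\chi^2_{n-1}$ is independent of $(\bar g,X)$. If $\bar g\in\mathcal K$ and $\|g\|^2\le n$, then $g$ lies on the segment from $0$ to $\bar g$, so $g\in\mathcal K$. Consequently,

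$$
\mathbb P(w\in\mathcal K)\le\frac{\mathbb P(g\in\mathcal K)}{\mathbb P(\chi^2_{n-1}\le n)}\le C_0\,\mathbb P(g\in\mathcal K). \tag{A.1}
$$

The constant $C_0$ is absolute because the denominators are positive and, by the central limit theorem, tend to $1/2$.

**Step 3: A Chernoff bound.** Condition on $X$. Let $\Pi$ be the orthogonal projection onto the subspace orthogonal to both $\mathrm{Range}(X)$ and $y^\star$. Its rank $\ell$ is at least $m-1$, and

$$
\|Qg\|\ge\|\Pi g\|,\qquad \Pi y^\star=0,\qquad \Pi r=\Pi y^\star-\Pi Hy^\star=0 .
$$

It follows that $\Pi g\sim N(0,\Pi)$, so $\|\Pi g\|^2\sim\chi^2_\ell$. The variable $\langle r,g\rangle$ is centered normal with variance at most $\|r\|^2$. It is independent of $\Pi g$, since the two are jointly Gaussian with covariance $\Pi(I-y^\star y^{\star\top}/n)r=0$. By Markov's inequality and (1.3),

$$
\begin{aligned}
\mathbb P(g\in\mathcal K\mid X)
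&\le\mathbb E\Big[\exp\Big(\frac t2\big(\|r\|^2-\kappa\langle r,g\rangle-\|\Pi g\|^2\big)\Big)\,\Big|\,X\Big]\\
&\le(1+t)^{-(m-1)/2}\exp\Big[\Big(t+\frac{t^2\kappa^2}{4}\Big)\frac{\|r\|^2}2\Big]\\
&\le(1+t)^{-(m-1)/2}\exp\big(us\|r\|^2/2\big).
\end{aligned}
$$

Taking expectations with part 2 of Lemma 2.1 and applying (A.1) gives (2.2). $\square$

## Appendix B. Proof of Theorem 2.3

Let $A=e^{16/\delta}$. We may assume that $s\ge4A^4$ and $n\ge2/\delta$. Otherwise the bracket in (2.3) is bounded below by a positive constant depending only on $\delta$, and the trivial bound $\mathcal R\le1$ suffices. Under these assumptions,

$$
m\ge\delta n\ge2,\qquad m-1\ge\delta n/2,\qquad m+1\le n .
$$

Let $M=n\mathcal R(\widehat y,y^\star)$, an integer between $0$ and $n/2$. Fix an integer $1\le k\le n/2$ and put $\alpha=k/n$. If $M=k$, then one of $\pm\widehat y$ differs from $y^\star$ in exactly $k$ coordinates and does at least as well as $y^\star$. There are $\binom nk\le(e/\alpha)^k$ vectors at that distance. For any $t$ and $u$ as in Lemma 2.2, the union bound gives

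$$
\mathbb P(M=k)\le C_0\,(e/\alpha)^k e^{E},\qquad E=-\frac{m-1}2\log(1+t)-\frac{m+1}2\log(1-u). \tag{B.1}
$$

Below we use the inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$.

### B.1 Few mistakes: $\sqrt\alpha\le A^2/s$

Take $t=2\alpha s$. Then $u=\alpha(s+2)\le t\le2A^4/s\le1/2$ and $nt^2=4k\alpha s^2\le4A^4k$. Therefore

$$
\begin{aligned}
E&\le-\frac{m-1}2(t-t^2)+\frac{m+1}2(u+u^2)\\
&\le-\frac{m-3}2\,\alpha s+(m+1)\alpha+mt^2
\ \le\ k\Big(1+4A^4-\frac{m-3}{2n}\,s\Big).
\end{aligned}
$$

Substituting into (B.1),

$$
\mathbb P(M=k)\le C_0\Big(\frac\lambda k\Big)^k,\qquad\text{where}\quad\lambda=n\exp\Big(2+4A^4-\frac{m-3}{2n}\,s\Big). \tag{B.2}
$$

### B.2 Many mistakes: $\sqrt\alpha>A^2/s$

Take $t=A\sqrt\alpha$. Then $u=A\sqrt\alpha/s+A^2/(4s)\le\sqrt\alpha/2\le1/2$, so $-\log(1-u)\le2u\le\sqrt\alpha$. By concavity, $\log(1+t)\ge\sqrt\alpha\log(1+A)\ge16\sqrt\alpha/\delta$. Hence

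$$
E\le-\frac{\delta n}4\cdot\frac{16\sqrt\alpha}\delta+\frac n2\sqrt\alpha=-\frac72\sqrt{nk}.
$$

Also $\log(e/\alpha)\le2/\sqrt\alpha$, so $(e/\alpha)^k\le e^{2\sqrt{nk}}$. Now (B.1) gives

$$
\mathbb P(M=k)\le C_0e^{-3\sqrt{nk}/2}\le C_0e^{-3\sqrt n/2}. \tag{B.3}
$$

### B.3 Summing over $k$

The values $k\le2\lambda$ contribute at most $2\lambda$ to $\mathbb EM=\sum_k k\,\mathbb P(M=k)$. For $k>2\lambda$, we have $k(\lambda/k)^k=\lambda(\lambda/k)^{k-1}\le\lambda2^{1-k}$. Every $k$ satisfies (B.2) or (B.3), so

$$
\mathbb EM\le2\lambda+C_0\lambda\sum_{k\ge1}2^{1-k}+C_0n^2e^{-3\sqrt n/2}\le2(1+C_0)\lambda+3C_0ne^{-\sqrt n},
$$

where the last step uses $ne^{-\sqrt n/2}\le3$. Dividing by $n$ and inserting the definition of $\lambda$ proves (2.3). $\square$
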